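# How small can a linear pencil be? Exact, self-adjoint and asymptotic sizes for random features with square layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Limiting learning curves are often computed from a linear pencil, a block matrix whose blocks are affine in Gaussian matrices. Bodin and Macris use a $6\times6$ pencil for the test error of gradient flow and ask for the simplest one. We show, for square blocks of a common dimension, that the answer depends strongly on what the pencil must reproduce. Among pencils that are exact in finite dimension, their size $6$ is optimal. In the same sense, the two traces that determine the learning curves of the Gaussian-equivalent random features model with $L$ square layers need size exactly $2L+2$. If only the high-dimensional limit has to be correct, the optimal size falls to $L^{1/2+o(1)}$ for nonlinear layers and to $(\log L)^{1/2+o(1)}$ for linear layers. These small pencils use auxiliary Gaussian matrices and are valid outside a disc, which suffices for the learning curves at all finite times. They are not self-adjoint, and for linear layers this is unavoidable: a self-adjoint pencil needs size at least $L+2$, even in the limit. This follows from a sharp general bound. A measure computed by a self-adjoint Gaussian pencil of size $k$ has mass $O(\varepsilon^{1/k})$ in the punctured $\varepsilon$-neighbourhood of any given point.

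## 1 Introduction

### 1.1 Preliminaries

The linear-pencil method expresses a trace of random matrices through the inverse of a block matrix. A $k\times k$ fixed-point equation then gives the high-dimensional limit (Helton et al., 2007, 2018). Adlam and Pennington (2020) and Bodin and Macris (2021) obtain learning curves in this way. Bodin and Macris (2022), cited below as [BM], treat gradient flow in the Gaussian covariate model with pencils of sizes $6$ and $4$. In their Appendix B they leave open the problem of finding the simplest pencil.

Realization theory gives the smallest linearization of a prescribed matrix expression (Berstel and Reutenauer, 2011; Helton et al., 2018; Erdős et al., 2020). A learning curve, however, needs only a trace, and only its limit. A pencil may therefore represent a different expression in different random matrices. Realization theory gives no lower bound for such pencils.

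Our bound for self-adjoint pencils comes from the regularity of spectral measures. Shlyakhtenko and Skoufranis (2015) show that the local exponents of matrix polynomials in free semicircular variables are positive. Banna and Mai (2020) obtain the Hölder exponent $1/(2^d-1)$ for scalar polynomials of degree $d$. Exact exponents are known for centred matrices with independent blocks (Krüger and Renfrew, 2021) and for centred pencils in two variables (Kargin, 2026). A lower bound on size requires an estimate for all pencils, with any constant term and any number of variables. We are not aware of an earlier sharp estimate in that generality.

### 1.2 Model description

**Gaussian covariate model.** In the notation of [BM], the student sees $\hat X=ZA$ and the labels are $Y=ZB\beta^*$. Put $U=AA^T$, $V^*=B\,\mathbb E[\beta^*\beta^{*T}]B^T$ and $K=\hat X\hat X^T$. The $6\times6$ pencil of [BM] computes

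$$\tilde f_1(x,y)=xy\,\operatorname{tr}\big[(UZ^TZ-x)^{-1}V^*(Z^TZU-y)^{-1}\big],\tag{1}$$

where $\operatorname{tr}$ is the normalized trace. In the limit, the learning curves depend only on the two functions

$$m(z)=\lim\operatorname{tr}(K-z)^{-1},\qquad p(z)=\lim\operatorname{tr}\big[ZV^*Z^T(K-z)^{-1}\big].\tag{2}$$

Indeed, the resolvent identity turns the formulas of [BM, Appendices B and D.4] into

$$\zeta_z=\frac1{m(z)},\qquad f_2(z)=c_0-\frac{p(z)}{m(z)},\qquad \tilde f_1(x,y)=\frac{p(x)-p(y)}{(x-y)\,m(x)m(y)},$$

with $c_0=-\lim_{z\to\infty}zp(z)$. These identities explain our choice of (2). Our proofs do not use them.

**Deep random features.** Let $X,W_1,\dots,W_L,\Omega_1,\dots,\Omega_L$ be independent $N\times N$ matrices with independent $\mathcal N(0,1/N)$ entries. For $L\ge1$ and real $\nu$, set

$$\hat X_0=X,\qquad \hat X_l=\hat X_{l-1}W_l+\nu\,\Omega_l,\qquad K=\hat X_L\hat X_L^T.\tag{3}$$

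The labels are $X\beta^*$ with isotropic $\beta^*$, so $ZV^*Z^T=XX^T$. Label noise would only add a multiple of $m$ to $p$. Model (3) is the Gaussian equivalent of a deep random network (Schröder et al., 2023). For $L=1$ it is the model of [BM, Section 3.3] with $\mu=1$ and all aspect ratios equal to one. We call the layers *linear* if $\nu=0$ and *nonlinear* otherwise.

**Linear pencils.** A pencil of size $k$ is a matrix

$$M_N(z)=(J_0-zE)\otimes I_N+\sum_a\big(J_a\otimes X_a+J_a'\otimes X_a^T\big).\tag{4}$$

The sum is finite, and the coefficients are complex $k\times k$ matrices independent of $N$ and $z$. Let $g_N(z)$ be the $k\times k$ matrix of normalized traces of the blocks of $M_N(z)^{-1}$. An *output* is a linear combination $\operatorname{Tr}[Dg_N(z)]$ with a fixed matrix $D$. One pencil may have several outputs. We consider three requirements.

- A pencil is **exact** for a trace if an output equals that trace for all values of the matrices at which both are defined. Here the $X_a$ are the matrices in the trace, possibly with others, and $\det M_N$ must not vanish identically.

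- A pencil **computes $F$ in the limit** if the $X_a$ are independent with independent $\mathcal N(0,1/N)$ entries and the following holds. For each $z$ in some nonempty open set, almost surely $\limsup_N\|M_N(z)^{-1}\|<\infty$ and an output converges to $F(z)$. We call the pencil *valid* at such $z$.

- Such a computation is **self-adjoint** if $J_0=J_0^*$, $J_a'=J_a^*$, $E\ge0$ and $D=D^*$.

At a valid point, $g_N(z)$ converges to a solution of the usual fixed-point equation (Lemma A.1):

$$\big(J_0-zE-\eta(g)\big)g=I,\qquad \eta(g)=\sum_a\big(J_agJ_a'+J_a'gJ_a\big).\tag{5}$$

### 1.3 Contributions

1. We determine the optimal size of a pencil that computes $m$ and $p$ in the limit for model (3), up to an $o(1)$ in the exponent. The construction is general: it packs $s$ quadratic equations of the form (7) below into a pencil of size $s^{1/2+o(1)}$.

2. We prove that the local exponents of a measure computed by a self-adjoint pencil (4) are at least $1/k$, and that this is sharp. For linear layers, self-adjoint pencils must therefore be exponentially larger than general ones.

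3. As a baseline, an elementary count of poles gives the optimal sizes of exact pencils, including the size $6$ of [BM].

**Table 1.** Smallest size of a pencil for $(m,p)$ in model (3).

| Layers | Exact | Limit, self-adjoint | Limit, general |
|---|---|---|---|
| Linear | $2L+2$ | between $L+2$ and $2L+2$ | $(\log L)^{1/2+o(1)}$ |
| Nonlinear | $2L+2$ | between $\sqrt{L+1}$ and $2L+2$ | $L^{1/2+o(1)}$ |

**Notations.** $\operatorname{Tr}$ is the unnormalized trace, $e_{ij}$ is a matrix unit, and $\operatorname{Im}T=(T-T^*)/2i$. Positive constants $c,C$ may change between lines. They may depend on the pencil unless they are called absolute.

## 2 Main results

### 2.1 Exact pencils

**Result 2.1.** *Fix $N\ge1$ and let all matrices be $N\times N$.*

*(a) For fixed distinct nonzero $x,y$, an exact pencil for (1), in the matrix $Z$ and the positive definite matrices $U,V^*$, has size at least $6$.*

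*(b) For fixed $z\ne0$, an exact pencil for $\operatorname{tr}(K-z)^{-1}$ in model (3) has size at least $2L+2$.*

*In both cases the coefficients may depend arbitrarily on $N$ and on the spectral parameters.*

The proof is in Appendix B. The pencil $M_1$ of [BM] attains the first bound.

### 2.2 Self-adjoint pencils

**Result 2.2.** *Let $\omega$ be a finite positive measure on $\mathbb R$. Suppose that a self-adjoint pencil (4) of size $k$ computes $\int(x-z)^{-1}d\omega(x)$ in the limit. Then for every $x_0\in\mathbb R$ there is a constant $C$ such that*

$$\omega\{x:\ 0<|x-x_0|\le\varepsilon\}\le C\varepsilon^{1/k}\qquad\text{for all }\varepsilon>0.\tag{6}$$

*For every $k$, some self-adjoint pencil of size $k$ attains the exponent $1/k$.*

The proof is in Appendix C.

**Remark 1.** Let $p$ be the Stieltjes transform of $\omega$. With zero initialization and no ridge, the limiting training error is $\int e^{-2tx}d\omega(x)$. If a self-adjoint pencil of size $k$ computes $p$, then (6) shows that this error approaches its final value at rate $O(t^{-1/k})$. A scaling law $t^{-\alpha}$ thus requires $k\ge1/\alpha$.

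### 2.3 General pencils

A *quadratic system of size $s$* consists of equations

$$u_e=P_e(w,u)\,Q_e(w,u),\qquad e=1,\dots,s,\tag{7}$$

where $P_e,Q_e$ are homogeneous linear forms in $(w,u_1,\dots,u_s)$. By the implicit function theorem, it has a unique small solution $u(w)$ near $w=0$. This solution is holomorphic and $u(0)=0$.

**Result 2.3.** *There is an absolute constant $C$ with the following property. For every quadratic system of size $s\ge2$, there is a pencil of size at most $\sqrt s\,e^{C\sqrt{\log s}}$ that computes in the limit every linear form in $(w,u(w))$, where $w=-1/z$. The pencil is valid for all $z$ outside some disc.*

**Result 2.4.** *A function computed in the limit by a pencil of size $k$ is, near each valid point, algebraic over $\mathbb C(z)$ of degree at most $2^{k^2}$.*

Both are proved in Appendix D. Section 3 combines the four results to obtain Table 1.

**Result 2.5.** *Consider the pair $(m,p)$ of model (3), with $L\ge3$. The constants $C$ below are absolute.*

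*(a) The smallest exact pencil has size $2L+2$.*

*(b) The smallest size $k$ of a pencil computing the pair in the limit satisfies*

$$\sqrt{L+1}\le k\le\sqrt L\;e^{C\sqrt{\log L}}\qquad(\nu\ne0),$$

$$\sqrt{\log_2(L+2)}\le k\le\sqrt{\log L}\;e^{C\sqrt{\log\log L}}\qquad(\nu=0).$$

*The upper bounds are attained by pencils valid outside a disc.*

*(c) For $\nu=0$, the smallest self-adjoint pencil computing the pair in the limit has size between $L+2$ and $2L+2$.*

*All the lower bounds already hold for $m$ alone.*

**Remark 2.** The time-dependent factors in the contour integrals of [BM] are entire functions. Their contour can therefore be enlarged to a circle outside the disc in (b). The small pencils give the training and test errors at every finite time and every ridge.

**Remark 3.** Result 2.3 starts from known equations, so it does not help to discover them. It also does not reduce the number of unknowns. Its role is to show that the lower bounds in Result 2.5(b) have the right exponent.

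## 3 Applications and examples

### 3.1 Random features regression of depth $L$

**An exact pencil.** Take vector variables $r,f_0,\dots,f_{L-1},b_0,\dots,b_L$. Let $M_N(z)$ be the symmetric matrix of the quadratic form

$$-z\,r^Tr+2b_0^TX^Tr+2\sum_{l=1}^Lb_l^T\big(W_l^Tf_{l-1}+\nu\,\Omega_l^Tr\big)-2\sum_{l=0}^{L-1}b_l^Tf_l-b_L^Tb_L.$$

This is a self-adjoint pencil of size $2L+2$. Solve a linear system with this matrix and a source in the row of $r$ only. The other rows give $f_l=\hat X_l^Tr$, $b_L=\hat X_L^Tr$ and $b_{l-1}=W_lb_l$. The row of $r$ then reads $(K-z)r$, so the $(r,r)$ block of the inverse is $(K-z)^{-1}$.

A source $h$ in the row of $f_0$ gives instead $b_0=W_1b_1-h$ and $(K-z)r=Xh$. The $(f_0,f_0)$ block is therefore $X^T(K-z)^{-1}X$. The same elimination bounds the whole inverse when $z\notin[0,\infty)$. With Result 2.1(b), this proves Result 2.5(a) and the upper bounds in the self-adjoint column of Table 1.

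**Analytic result.** We use the following deterministic equivalent (Rubio and Mestre, 2011). Let $W$ be $N\times N$ with independent $\mathcal N(0,1/N)$ entries. Let $\Sigma\ge0$ and $\Theta$ have bounded norms and be independent of $W$, and suppose that the spectral distribution of $\Sigma$ converges. Then, for $\lambda>0$, almost surely

$$\operatorname{tr}\Theta\big[\lambda(\Sigma^{1/2}WW^T\Sigma^{1/2}+\lambda)^{-1}-\zeta(\Sigma+\zeta)^{-1}\big]\to0,$$

where $\zeta\ge\lambda$ solves $\lambda=\zeta^2\lim\operatorname{tr}(\Sigma+\zeta)^{-1}$. Taking $\Theta=I$ shows that the trace of the resolvent tends to $1/\zeta$.

Given the earlier layers, the columns of $\hat X_l$ are independent Gaussians with covariance $(\hat X_{l-1}\hat X_{l-1}^T+\nu^2)/N$. We apply the equivalent layer by layer, as in Fan and Wang (2020), starting from $\lambda_L=-z>0$. This gives

$$\lambda_l=\frac{\zeta_l^2}{\zeta_{l-1}}\quad(0\le l\le L),\qquad \lambda_{l-1}=\zeta_l+\nu^2\quad(1\le l\le L),\qquad \zeta_{-1}=\zeta_0+1.\tag{8}$$

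Now take $\Theta=XX^T$. Layer $l$ multiplies the weighted trace by $\zeta_l/\lambda_l=\zeta_{l-1}/\zeta_l$. At layer $0$ this trace is $1-\lambda_0/\zeta_0=1/(1+\zeta_0)$. Hence

$$m=\frac1{\zeta_L},\qquad p=\frac{\zeta_0}{1+\zeta_0}\,m.\tag{9}$$

**Degree.** Read upwards, (8) expresses every $\zeta_l$ and $\lambda_l$ rationally in $\zeta_0$. Read downwards, it expresses $\zeta_0$ rationally in $(\lambda_L,\zeta_L)$. Thus $\mathbb C(z,m)=\mathbb C(\zeta_0)$. The degree of $m$ over $\mathbb C(z)$ is therefore $\deg\lambda_L$, the degree of $\lambda_L$ as a rational function of $\zeta_0$.

### 3.2 Nonlinear layers

**Lower bound.** Let $\nu\ne0$. We claim that $\zeta_{l-1}$ and $\zeta_l$, as functions of $\zeta_0$, have no common zero on the Riemann sphere. This is clear for $l=0$. Suppose it holds for $l$. Then each zero of $\zeta_l$ is a zero of $\lambda_l=\zeta_l^2/\zeta_{l-1}$ with at least twice the multiplicity. At that point $\zeta_{l+1}=\lambda_l-\nu^2=-\nu^2\neq0$, which proves the claim for $l+1$.

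Counting zeros gives $\deg\lambda_l\ge2\deg\zeta_l$, and $\deg\zeta_{l+1}=\deg\lambda_l$. So $\deg\lambda_L\ge2^{L+1}$, and Result 2.4 gives $k^2\ge L+1$.

**Upper bound.** Put $m_l=1/\zeta_l$, $w_l=1/\lambda_l$ and $t_l=\zeta_{l-1}/\zeta_l-1$. Then $w_L=w$ and $t_0=m_0$, and (8) and (9) give

$$\begin{aligned}
w_l&=m_l+m_lt_l &&(0\le l\le L),\\
m_l&=w_{l-1}+\nu^2\,w_{l-1}m_l &&(1\le l\le L),\\
t_l&=t_{l-1}+\nu^2m_l+\nu^2\,t_{l-1}m_l &&(1\le l\le L),\\
p&=m_L-p\,m_0.
\end{aligned}$$

Take the $3L+2$ products in these equations as the unknowns $u_e$. The first two lines, read downwards from $w_L=w$, express each $m_l$ and $w_l$ linearly in $(w,u)$. The last two lines then do the same for $t_l$ and $p$. We obtain a quadratic system of size $3L+2$. All its variables tend to zero as $z\to-\infty$, so they form its small solution. Result 2.3 and analytic continuation complete Result 2.5(b) for $\nu\neq0$.

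### 3.3 Linear layers

For $\nu=0$, all the $t_l$ equal $\theta:=m_0$, and

$$m=\theta(1+\theta)^L,\qquad w=\theta(1+\theta)^{L+1}.\tag{10}$$

**General pencils.** By (10), $m$ has degree $L+2$ over $\mathbb C(z)$. Result 2.4 gives $2^{k^2}\ge L+2$.

For the upper bound, put $\theta_j=(1+\theta)^j-1$, so that $\theta_{i+j}=\theta_i+\theta_j+\theta_i\theta_j$. Repeated squaring reaches $\theta_L$ with at most $2\log_2L$ products. Add the equations

$$m=\theta+\theta\theta_L,\qquad w=m+m\theta,\qquad p=m-p\theta.$$

With all products taken as unknowns, $m$, $\theta$, $p$ and the $\theta_j$ that were used are linear in $(w,u)$. This is a quadratic system of size at most $2\log_2L+3$. Result 2.3 completes Result 2.5(b).

**Self-adjoint pencils.** Let $\omega$ be the limiting spectral distribution of $K$, and put $\lambda=-z>0$. By (10),

$$\int\frac{\lambda}{x+\lambda}\,d\omega(x)=\frac1{1+\theta}\sim\lambda^{1/(L+2)}\qquad(\lambda\downarrow0).$$

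In particular $\omega\{0\}=0$. If a self-adjoint pencil of size $k$ computes $m$, then (6) bounds this integral by $C\lambda^{1/k}\log(1/\lambda)$ for small $\lambda$. Hence $k\ge L+2$, which completes the proof of Result 2.5. ∎

## 4 Conclusion

For exact pencils, the size $6$ of [BM] cannot be improved. For the limiting learning curves of model (3), exact pencils are far from optimal, and the optimal size is governed by the algebraic degree of $m$. Self-adjoint pencils face a further obstruction, given by the exponent of the scaling law.

Several questions remain open. We do not know the order of the self-adjoint size for nonlinear layers. We also do not know whether the subpolynomial factors in Result 2.5(b) are necessary. Our bounds in the limit do not cover blocks of unequal dimensions or non-scalar deterministic blocks.

## Appendix A. The limit of a linear pencil

Let $(\mathcal A,\tau)$ be a von Neumann algebra with a faithful normal tracial state, containing free standard semicircular variables $\mathsf s_b$. A *free pencil* is an operator

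$$S=S_0+\sum_{b\ge1}S_b\,\mathsf s_b\in M_k(\mathcal A),\qquad S_b\in M_k(\mathbb C),$$

with finitely many terms. Its covariance map is $\eta(g)=\sum_{b\ge1}S_bgS_b$.

We apply $\tau$ entrywise. A projection $P$ has dimension $\dim P=\operatorname{Tr}\tau(P)$, and the rank of an operator is the dimension of its range projection. We write $\|T\|_2^2=\operatorname{Tr}\tau(T^*T)$ and $\operatorname{ld}T=\operatorname{Tr}\tau(\log|T|)$. We use four known facts.

**(F1)** Almost surely, independent Gaussian matrices $X_a$ have bounded norms and converge in $*$-distribution to the circular variables $(\mathsf s_{2a-1}+i\,\mathsf s_{2a})/\sqrt2$ (Hiai and Petz, 2000). This substitution turns (4) into a free pencil $S-zE$, with $S_0=J_0$ and with the map $\eta$ of (5).

**(F2)** If $S=S^*$ and $y>0$, then $g=\tau[(S+iy)^{-1}]$ satisfies $(S_0+iy-\eta(g))g=I$ (Helton et al., 2007).

**(F3)** The operators $|T|$ and $|T^*|$ have the same distribution. Passing to a submatrix does not increase $\dim\mathbf 1(|T|>t)$. If $\|T'\|\le t$, then $\dim\mathbf 1(|T|>t)\le\operatorname{rank}(T-T')$. If $\|T'^{-1}\|\le1/t$, then $\dim\mathbf 1(|T|<t)\le\operatorname{rank}(T-T')$ (Fack and Kosaki, 1986). The function $\operatorname{ld}$ is additive on products of invertible operators (Fuglede and Kadison, 1952).

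**(F4)** The $\mathsf s_b$ generate a division ring inside the algebra of operators affiliated with $\mathcal A$ (Mai et al., 2023). By Gaussian elimination over this ring, $r=\dim\ker S$ is an integer and $S$ has an injective square submatrix of size $k-r$.

**Lemma A.1.** *If a free pencil $T$ is invertible, then $g=\tau(T^{-1})$ satisfies $(T_0-\eta(g))g=I$. If $\limsup_N\|M_N(z)^{-1}\|<\infty$ almost surely, then $S-zE$ is invertible and $g_N(z)\to g(z):=\tau[(S-zE)^{-1}]$ almost surely.*

*Proof.* For the first statement, apply (F2) to $\begin{pmatrix}0&T\\T^*&0\end{pmatrix}$, let $y\downarrow0$, and read off the upper left block. This is the doubling used in [BM, Appendix E].

For the second, put $T=S-zE$. The spectra of $M_N^*M_N$ eventually lie in a compact subinterval of $(0,\infty)$. By (F1) and faithfulness, so do the spectra of $T^*T$ and $TT^*$. Write $M_N^{-1}=(M_N^*M_N)^{-1}M_N^*$, approximate $1/x$ uniformly by polynomials on that interval, and apply (F1) again. ∎

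## Appendix B. Lower bounds for exact pencils

We prove Result 2.1. Let $\mathbf X$ denote the tuple of all the matrices, and let $F(\mathbf X)$ be the trace to be computed. Suppose that $\det M_N(\mathbf X)\ne0$. Then $\rho\mapsto\det M_N(\rho\mathbf X)$ is a nonzero polynomial of degree at most $kN$. By exactness and Cramer's rule, the rational function $\rho\mapsto F(\rho\mathbf X)$ has at most $kN$ poles in $\mathbb C$.

For (a), take $Z=V^*=I$ and $U=\operatorname{diag}(\kappa_i)$. Choose $\kappa_i>0$ so that the $2N$ numbers $x/\kappa_i$ and $y/\kappa_i$ are distinct. Then

$$F(\rho\mathbf X)=\frac{xy}N\sum_i\frac{\rho}{(\rho^3\kappa_i-x)(\rho^3\kappa_i-y)}$$

has $6N$ poles.

For (b), take $W_l=I$, $\Omega_l=0$ and $X=\operatorname{diag}(\sqrt{\kappa_i})$ with distinct $\kappa_i>0$. Then $F(\rho\mathbf X)=N^{-1}\sum_i(\rho^{2L+2}\kappa_i-z)^{-1}$ has $(2L+2)N$ poles.

In each case, $F$ is a polynomial divided by the determinants of the matrices that are inverted. The poles above are simple zeros of this denominator at which the numerator is nonzero. They therefore persist under small changes of $\mathbf X$. Since $\det M_N$ is not identically zero, we can make such a change so that $\det M_N(\mathbf X)\neq0$. This gives $kN\ge6N$ in (a) and $kN\ge(2L+2)N$ in (b). ∎

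## Appendix C. Regularity of self-adjoint pencils

### C.1 Small singular values of a free pencil

**Lemma C.1.** *For every free pencil $S$ of size $k$, self-adjoint or not, there is a constant $C$ such that*

$$\dim\mathbf 1(|S|\le\delta)\le\dim\ker S+C\delta^{1/k}\qquad\text{for all }\delta>0.$$

Call $S$ *reducible* if there are unitaries $O_1,O_2\in M_k(\mathbb C)$ and integers $i,j\ge1$ with $i+j=k$ such that the upper left $i\times j$ corner of $O_1^*S_bO_2$ vanishes for all $b\ge0$. Otherwise call it *irreducible*.

We first prove a linear bound for injective irreducible pencils. The proof uses the balanced polar decomposition of Ajanki et al. (2019) and Alt et al. (2020). Irreducibility plays the role that full indecomposability plays in Krüger and Renfrew (2021). For centred pencils, Mai and Speicher (2024) use a determinant formula like (12).

*Proof.* It suffices to treat small $\delta$.

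**Step 1: rescaling the fixed-point equation.** Assume that $S$ is injective and irreducible. For $y>0$ put

$$\mathbf S=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},\qquad g=\tau[(\mathbf S+iy)^{-1}],\qquad v=-\operatorname{Im}g=y\,\tau[(\mathbf S^2+y^2)^{-1}].$$

Until the end of Step 3, $\eta$ denotes the covariance map of $\mathbf S$. The matrix $v=\operatorname{diag}(v_1,v_2)$ is positive definite, and $\operatorname{Tr}v_1=\operatorname{Tr}v_2$ by (F3). Since $\mathbf S$ is injective, $y\operatorname{Tr}v\to0$ as $y\to0$.

The matrix $h=v^{-1/2}(\operatorname{Re}g)v^{-1/2}$ is block off-diagonal, so $q=v^{1/2}(1+h^2)^{1/4}$ is block diagonal. We have $qq^*\ge v$ and $g=quq^*$, where $u=(h-i)(1+h^2)^{-1/2}$ is unitary. Multiply $q$ on the right by a block diagonal unitary and conjugate $u$ accordingly. By the singular value decomposition, we can then assume that

$$q=\operatorname{diag}\big(O_1\operatorname{diag}(\sqrt{\alpha_i}),\ O_2\operatorname{diag}(\sqrt{\beta_j})\big),\qquad \alpha_1\ge\dots\ge\alpha_k>0,\quad\beta_1\ge\dots\ge\beta_k>0,$$

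with $O_1,O_2$ unitary. All these quantities depend on $y$.

Put $\hat{\mathbf S}_b=q^*\mathbf S_bq$, $\hat Y=y\,q^*q$ and $\hat\eta(\cdot)=\sum_{b\ge1}\hat{\mathbf S}_b\,\cdot\,\hat{\mathbf S}_b$. Let $\varrho=\operatorname{Im}u^{-1}=q^{-1}v(q^*)^{-1}$, so that $0<\varrho\le I$. The equation in (F2) and its imaginary part become

$$u^{-1}=\hat{\mathbf S}_0+i\hat Y-\hat\eta(u),\qquad \varrho=\hat Y+\hat\eta(\varrho).\tag{11}$$

The map $\hat\eta$ is positive and $\hat\eta(\varrho)\le\varrho$, so its spectral radius is at most one. It is also self-adjoint for the Hilbert–Schmidt product, so it is a Hilbert–Schmidt contraction. In particular,

$$\sum_{b\ge1}\operatorname{Tr}\hat{\mathbf S}_b^2=\operatorname{Tr}\hat\eta(I)\le2k.$$

The second equation in (11) gives $\hat Y\le\varrho$, and hence

$$\operatorname{Tr}\hat Y^2\le\operatorname{Tr}(\hat Y\varrho)=y\operatorname{Tr}v\to0.$$

The first equation now bounds $\hat{\mathbf S}_0$. Thus all coefficients of $q^*\mathbf Sq$ are bounded uniformly in $y$, and $\hat Y\to0$. The upper right block $\hat S$ of $q^*\mathbf Sq$ has entries

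$$\hat S_{ij}=\sqrt{\alpha_i\beta_j}\,(O_1^*SO_2)_{ij}.$$

**Step 2: a lower bound on the determinant.** We have

$$\operatorname{ld}(\mathbf S+iy)=-\log|\det g|+\tfrac12\operatorname{Re}\operatorname{Tr}[g\,\eta(g)].\tag{12}$$

Indeed, both sides equal $2k\log y+o(1)$ as $y\to\infty$. The derivative of the left side is $\operatorname{Tr}v$. By (F2), the derivative of the right side is

$$\operatorname{Re}\operatorname{Tr}\big[g\,(i-\eta(g'))+g\,\eta(g')\big]=\operatorname{Tr}v.$$

Since $|\det g|=|\det q|^2$, it follows that

$$\operatorname{ld}(q^*\mathbf Sq+i\hat Y)=\tfrac12\operatorname{Re}\operatorname{Tr}[u\,\hat\eta(u)]\ge-k.\tag{13}$$

**Step 3: comparing the scales.** We claim that, for small $y$ and $1\le i,j\le k$,

$$\alpha_i\beta_j\le C\quad(i+j=k),\qquad\qquad \alpha_i\beta_j\ge c\quad(i+j=k+1).\tag{14}$$

Let $i+j=k$. By irreducibility and compactness of the unitary group, some $O_1^*S_bO_2$ has an entry of modulus at least $c$ in its upper left $i\times j$ corner. In $\hat S$ that entry is multiplied by at least $\sqrt{\alpha_i\beta_j}$. The coefficients of $\hat S$ are bounded, so the first inequality follows.

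Let $i+j=k+1$, and suppose that $\alpha_i\beta_j\to0$ along a sequence $y\to0$. The corner of $\hat S$ formed by rows $i,\dots,k$ and columns $j,\dots,k$ then tends to zero in norm. Once this corner is set to zero, these $i$ columns are supported on $i-1$ rows, so the rank is at most $k-1$. Thus $q^*\mathbf Sq+i\hat Y$ is within $o(1)$ of an operator of rank at most $2k-2$. By (F3), its singular values are $o(1)$ on a projection of dimension at least $2$. Its norm is bounded, so its log-determinant tends to $-\infty$. This contradicts (13) and proves (14).

Dividing the inequalities in (14) gives $\beta_j\le C\beta_{j+1}$ for all $j<k$. For $k\ge2$ we obtain $\alpha_1\beta_1\le C\alpha_1\beta_{k-1}\le C$. For $k=1$ the same bound holds because $S\neq0$ and the coefficients of $\hat S$ are bounded. Since $v\le qq^*$,

$$(\operatorname{Tr}v_2)^2=\operatorname{Tr}v_1\operatorname{Tr}v_2\le k^2\alpha_1\beta_1\le C.$$

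Every injective irreducible pencil therefore satisfies

$$\dim\mathbf 1(|S|\le y)\le2y\operatorname{Tr}v_2\le Cy.\tag{15}$$

**Step 4: injective pencils.** Constant unitary changes of rows and columns bring a reducible pencil to the form $\begin{pmatrix}S'&*\\0&S''\end{pmatrix}$, with square diagonal blocks. If it is injective, so is $S'$. Its adjoint is injective by (F3), so $S''^*$, and hence $S''$, is injective too. By induction, we may assume that $S$ is block triangular with at most $k$ diagonal blocks, each injective and irreducible.

Fix a small $\vartheta>0$. In the polar decomposition of each diagonal block, raise all singular values below $\vartheta$ to $\vartheta$. By (15), this changes $S$ by an operator of rank at most $C\vartheta$. By back substitution, the modified operator has an inverse of norm at most $C\vartheta^{-k}$. Now (F3) gives $\dim\mathbf 1(|S|<\vartheta^k/C)\le C\vartheta$. This is the lemma for injective $S$.

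**Step 5: general pencils.** Let $r=\dim\ker S$. There is nothing to prove if $r=k$. Otherwise take the injective submatrix $S'$ given by (F4). For $\delta\le1$, (F3) and Step 4 give

$$\dim\mathbf 1(|S|>\delta)\ge\dim\mathbf 1(|S'|>\delta)\ge k-r-C\delta^{1/k}.\qquad∎$$

### C.2 Proof of Result 2.2

Replacing $S$ by $S-x_0E$, we may assume that $x_0=0$. We may also assume that $E\neq0$, since otherwise the output is constant and $\omega=0$. Put $r=\dim\ker S$.

**Extension to the upper half-plane.** By Lemma A.1, $S-zE$ is invertible for some $z$. Hence, for $z$ in any bounded set and all vectors $\xi$,

$$\|\xi\|\le C\big(\|(S-zE)\xi\|+\|E^{1/2}\xi\|\big).\tag{16}$$

We also have $|\operatorname{Im}z|\,\|E^{1/2}\xi\|^2\le\|(S-zE)\xi\|\,\|\xi\|$. So, for nonreal $z$, the operator $S-zE$ and its adjoint are bounded below, and $G(z)=(S-zE)^{-1}$ exists. By analytic continuation and reflection, $\operatorname{Tr}[Dg(z)]=\int(x-z)^{-1}d\omega(x)$ on the whole upper half-plane.

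**Reduction to one output.** Let $y=\operatorname{Im}z>0$. Then $\operatorname{Im}G=y\,GEG^*\ge0$. The Herglotz representation gives a number $\gamma\ge0$ and a positive measure $\sigma$ with

$$\operatorname{Im}\operatorname{Tr}[Eg(z)]=\gamma y+\int\frac{y}{|x-z|^2}\,d\sigma(x).$$

Apply (16) to vectors in the range of $GE^{1/2}$. For bounded $z$ this gives

$$\operatorname{Im}\operatorname{Tr}[Dg]\le\|D\|\,y\,\|GE^{1/2}\|_2^2\le Cy\big(1+\|E^{1/2}GE^{1/2}\|_2^2\big)=C\big(y+\operatorname{Im}\operatorname{Tr}[Eg]\big).$$

By Stieltjes inversion, $\omega\le C\sigma$ on $[-1,1]$. It is enough to prove (6) for $\sigma$ and $\varepsilon\le1$.

**The estimate.** Put $T=yE^{1/2}G(iy)E^{1/2}$. Then $\operatorname{Im}T=TT^*$, so $\|T\|\le1$ and

$$\|T\|_2^2=\gamma y^2+\int\frac{y^2}{x^2+y^2}\,d\sigma(x).\tag{17}$$

For $\xi\in\ker S$ we have $TE^{1/2}\xi=iE^{1/2}\xi$. By (16), $E^{1/2}$ is injective on $\ker S$. Hence $\|T\|_2^2\ge r$, and letting $y\to0$ in (17) gives $\sigma\{0\}\ge r$.

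For $0<t<1$, put $\delta=2y\|E\|/t$ and $P=\mathbf 1(|S|\le\delta)$. Define $T'$ like $T$, with $S+2\delta P$ in place of $S$. Since $|S+2\delta P|\ge\delta$ and $y\|E\|\le\delta/2$, we have $\|T'\|\le2y\|E\|/\delta=t$. The resolvent identity gives $\operatorname{rank}(T-T')\le\dim P$. By (F3) and Lemma C.1,

$$\dim\mathbf 1(|T|>t)\le r+C(y/t)^{1/k}.$$

Integrating against $2t\,dt$ over $(0,1)$ gives $\|T\|_2^2\le r+Cy^{1/k}$. We subtract the atom at zero in (17) and obtain

$$\tfrac12\,\sigma\{0<|x|\le y\}\le Cy^{1/k}.$$

This proves (6).

**Sharpness.** Let $\Xi=(X+X^T)/\sqrt2$ and $E=D=e_{11}$. Place $\Xi$ in the blocks $(i,j)$ with $i+j=k+1$, and $-I$ in those with $i+j=k+2$. This pencil is self-adjoint and valid for nonreal $z$. Elimination shows that the $(1,1)$ block of its inverse is $(\Xi^k-z)^{-1}$. So $\omega$ is the law of the $k$-th power of a semicircular variable, and $\omega\{0<|x|\le\varepsilon\}\sim(2/\pi)\varepsilon^{1/k}$. ∎

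## Appendix D. General pencils

### D.1 Proof of Result 2.3

We first place all the products of (7) inside one product of small matrices. We then use pairs of Gaussian blocks to feed the results back into the factors.

**Packing the products.** This step is the construction of Ruzsa and Szemerédi (1978). Coppersmith and Winograd (1990) use progression-free sets for a related purpose.

By Behrend (1946), $\{1,\dots,n\}$ has a subset $\mathcal B$ of size at least $ne^{-C\sqrt{\log n}}$ with no nontrivial three-term arithmetic progression. Choose $n\le\sqrt s\,e^{C\sqrt{\log s}}$ with $n|\mathcal B|\ge s$. Assign to the equations $e$ distinct pairs $(x,b)\in\{1,\dots,n\}\times\mathcal B$.

Take three consecutive groups of indices, of sizes $n$, $2n$ and $3n$. Let $i_e$, $j_e$ and $l_e$ be the indices numbered $x$, $x+b$ and $x+2b$ in the first, second and third group. The positions $(i_e,j_e)$ and $(j_e,l_e)$ are all distinct and lie above the diagonal. Every $6n\times6n$ matrix $\Pi$ supported on these positions satisfies $\Pi^3=0$ and

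$$[(I-\Pi)^{-1}]_{i_el_e}=[\Pi^2]_{i_el_e}=\Pi_{i_ej_e}\Pi_{j_el_e}.\tag{18}$$

Indeed, a path from $i_e$ to $l_e$ has steps $b',b''\in\mathcal B$ with $b'+b''=2b$, which forces $b'=b''=b$.

**Copying an entry.** Let $i<j$, $i'<j'$ and $\kappa\in\mathbb C$. Take a new independent Gaussian matrix $X$ and form

$$\sqrt\kappa\,\big(e_{ii'}\otimes X+e_{j'j}\otimes X^T\big).\tag{19}$$

By (5), this term contributes $\kappa\,(g_{i'j'}e_{ij}+g_{ji}e_{j'i'})$ to $\eta(g)$. When $g$ is upper triangular, the second summand vanishes. The term (19) then adds $\kappa g_{i'j'}$ at position $(i,j)$ and has no other effect.

**The pencil.** Fix $\epsilon>0$ and define $u_e(g)=\epsilon^2g_{i_el_e}$. Choose a constant matrix $E_0$ and a sum $H_N$ of terms (19) with the following property. For upper triangular $g$, the matrix $\Pi=wE_0+\eta(g)$ has entries

$$\Pi_{i_ej_e}=\epsilon^{-1}P_e\big(w,u(g)\big),\qquad \Pi_{j_el_e}=\epsilon^{-1}Q_e\big(w,u(g)\big),\tag{20}$$

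and vanishes elsewhere. Each coefficient $\kappa$ needed for this is $\epsilon$ times a coefficient of some $P_e$ or $Q_e$. We can therefore choose $\epsilon$ so small that $\|\eta\|\le1/100$ and, almost surely, $\limsup_N\|H_N\|<1/10$.

Suppose that $\|wE_0\|\le1/10$. The matrix $(I-wE_0)\otimes I_N-H_N$ is eventually within $1/5$ of the identity. By Lemma A.1, the block traces of its inverse converge to a matrix $g$ that is holomorphic in $w$ and satisfies

$$\|g-I\|\le\tfrac14,\qquad g=\big(I-wE_0-\eta(g)\big)^{-1}.$$

The right side defines a contraction of the ball $\|g-I\|\le1/4$ into itself. It preserves the closed subset of upper triangular matrices. Its unique fixed point $g$ is therefore upper triangular, and $g=I$ when $w=0$. By (18) and (20),

$$u_e(g)=\epsilon^2\,\Pi_{i_ej_e}\Pi_{j_el_e}=P_e\big(w,u(g)\big)\,Q_e\big(w,u(g)\big).$$

Thus $u(g)$ is the small solution of (7).

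It remains to make the dependence on $z$ affine. Take

$$M_N(z)=\begin{pmatrix}I-H_N&E_0\otimes I_N\\ I&-zI\end{pmatrix}\oplus(-zI_N).$$

This pencil has size $12n+1$ and is valid for all large $|z|$. With $w=-1/z$, the upper left part of its inverse is $\big((I-wE_0)\otimes I_N-H_N\big)^{-1}$, and the last block is $wI_N$. Every linear form in $(w,u(w))$ is therefore the limit of an output. ∎

### D.2 Proof of Result 2.4

We apply the degree method of Strassen (1973) to equation (5). Let $z_0$ be a valid point. The free pencil $S-z_0E$ remains invertible when its constant term is replaced by any nearby matrix $J$. By Lemma A.1, the resulting holomorphic map $J\mapsto g(J)$ is a right inverse of

$$\Psi(g)=g^{-1}+\eta(g).$$

The derivative of $\Psi$ at $g(z_0)$ is therefore surjective, hence invertible. So $\Psi$ is injective near $g(z_0)$.

It follows that, near $(z_0,g(z_0))$, the solution set of (5) in $\mathbb C^{1+k^2}$ is exactly the graph of $g(z)$. This graph lies in a one-dimensional irreducible component of the solution set. That set is defined by $k^2$ equations of degree at most two. By Bézout's inequality (Heintz, 1983), each of its irreducible components has degree at most $2^{k^2}$.

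A generic hyperplane $z=\text{const}$ thus meets our component in at most $2^{k^2}$ points. Its function field has degree at most $2^{k^2}$ over $\mathbb C(z)$, and it contains every output $\operatorname{Tr}[Dg(z)]$. ∎
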